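# The Convex Relaxation Barrier at Every Degree, Uniformly in Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Salman et al. (2019) proved that the optimal layer-wise convex relaxation of a neural network has the same value as its Lagrangian dual. That value is therefore a barrier for both families of verifiers. Their relaxations pass only first moments between layers. We study the barrier for verifiers that pass all moments up to degree $k$, a class that includes multi-neuron, semidefinite and sparse sum-of-squares relaxations.

Let $n$ be the input dimension, and measure the relaxation gap in units of the input radius times the product of the spectral norms. We prove that the worst-case gap lies between $\Omega(\min\{1,n/k\})$ and $O(n^4\log^5k/k)$. The upper bound does not depend on the depth or width of the network. For ReLU networks it is achieved by the standard sparse semidefinite hierarchy, with no bounds on hidden neurons. The lower bound holds even if every layer is handled exactly and the exact range of every neuron is known.

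## 1 Introduction

A classifier is robust on a set $\mathcal S_{in}\subset\mathbb R^n$ if its logit margins stay positive there. Up to a constant, each margin is a linear function of the last hidden layer. For a network with layers $F_0,\dots,F_{L-1}$, a verifier must therefore bound from below

$$p^*=\min_{x\in\mathcal S_{in}}c^\top F_{L-1}\circ\dots\circ F_0(x).\tag{1}$$

Salman et al. (2019) showed that the best layer-wise relaxation of (1) over pre-activation boxes equals the Lagrangian dual of Dvijotham et al. (2018). Their framework excludes semidefinite programming (SDP), and they measured the gap to $p^*$ experimentally. Among its possible causes they listed lost correlations within a layer and the accumulation of error over layers.

We consider the degree-$k$ version $p_k^*$ of their barrier, together with the value $s_k^*\le p_k^*$ of the degree-$k$ sparse SDP. Let $R$ be the Euclidean radius of $\mathcal S_{in}$, and let $K$ be the product of the spectral norms, including that of $c$. We prove that, for all $n\ge1$ and $k\ge2$,

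$$\frac{\min\{1,n/k\}}{3200}\ \le\ \sup\frac{p^*-p_k^*}{KR}\ \le\ \sup\frac{p^*-s_k^*}{KR}\ \le\ C\,\frac{n^4\log^5k}{k}.\tag{2}$$

Here $C$ is an absolute constant. The suprema range over $\ell_\infty$ balls in $\mathbb R^n$ and ReLU networks of all depths and widths.

Our **first main contribution** is the upper bound. A layer-by-layer analysis loses an amount at each layer that grows with the width. We show that the total loss is bounded independently of both depth and width.

Our **second main contribution** is the lower bound. It shows that a barrier remains at every degree, that the exponent of $k$ is optimal, and that the degree must grow at least linearly with $n$.

## 2 Preliminaries and Related Work

**Convex barriers.** Bunel et al. (2020) developed a Lagrangian decomposition for the single-neuron relaxation. Singh et al. (2019) and Tjandraatmadja et al. (2020) bypassed its barrier by convexifying larger pieces of the network. Mao, Zhang and Vechev (2026) then showed that convex hulls of whole layers, or of windows of layers, are still incomplete. Their relaxations share only the activations between pieces, so their result does not cover lifted relaxations such as the SDP of Raghunathan et al. (2018). They make the error large by scaling the output, whereas the gap in (2) is invariant under scaling.

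**Nonlinear multipliers.** The dual in Section 4 is the functional Lagrangian of Berrada et al. (2021), restricted to polynomials. They proved weak duality, and exactness for unrestricted multipliers. They also related linear and quadratic multipliers to the LP and SDP verifiers.

**Sparse hierarchies.** The sparse moment hierarchy is due to Waki et al. (2006) and Lasserre (2006). It has been applied to networks by Chen et al. (2020) and Newton and Papachristodoulou (2023), and to compositions by Balada Gaggioli et al. (2026). Nie et al. (2024) studied when it is tight, and Azuma et al. (2026) proved tightness for a class of one-layer networks.

The closest quantitative result we know is that of Korda, Magron and Ríos-Zertuche (2023) for general sparse polynomial problems. For cliques of size $w$, it guarantees error $\gamma$ at degree $\gamma^{-O(w)}$ in the most favorable case, with a prefactor that grows with the number of cliques. In a network, $w$ is the sum of two adjacent widths and the number of cliques is the depth. Using the Lipschitz structure of networks, we remove both dependences.

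## 3 Convex Relaxation from the Primal View

**Problem setting.** Write $[L]=\{0,\dots,L-1\}$, and let $|\cdot|$ be the Euclidean norm. The network is

$$x^{(l+1)}=F_l(x^{(l)})=\sigma^{(l)}(z^{(l)}),\qquad z^{(l)}=\mathbf W^{(l)}x^{(l)}+b^{(l)},\qquad l\in[L].$$

Let $K_l>0$ be a global Euclidean Lipschitz constant of $F_l$. For ReLU layers we take $K_l=\|\mathbf W^{(l)}\|_2$. Put $K=|c|\prod_lK_l$, where $c\neq0$.

The set $\mathcal S_{in}$ is compact and convex. It contains a point $x^{\rm nom}$ and lies within distance $R>0$ of it. For an $\ell_\infty$ ball of radius $\epsilon$ we have $R=\epsilon\sqrt n$.

Prior knowledge about the activations is described by compact *domains* $\mathcal D_l$. Each contains every reachable value of $x^{(l)}$, and $\mathcal D_0=\mathcal S_{in}$. The *exact box domains* confine each coordinate of $x^{(l)}$ and $z^{(l)}$ to its true range. These are the domains used in (2).

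**The optimal layer-wise relaxation of degree $k$.** We optimize over probability measures $\mu_l$ on $\mathcal D_l$:

$$p_k^*=\min\int c^\top F_{L-1}\,d\mu_{L-1}\quad\text{s.t.}\quad\int h\circ F_l\,d\mu_l=\int h\,d\mu_{l+1}\quad(\deg h\le k,\ l\in[L-1]).\tag{$\mathcal C_k$}$$

Consider any verifier that imposes, for each layer, convex constraints on the monomials of degree at most $k$ in $(x^{(l)},x^{(l+1)})$. If these constraints are valid on the graph of $F_l$ over $\mathcal D_l$, then the moments of any feasible point of $(\mathcal C_k)$ satisfy them. So the verifier's bound is at most $p_k^*$, however many constraints or neurons it uses.

**The semidefinite relaxation.** Let the activation be ReLU, and let $\mathcal S_{in}$ be an $\ell_2$ or $\ell_\infty$ ball centered at $x^{\rm nom}$. With $(x,x')=(x^{(l)},x^{(l+1)})$ and $z=z^{(l)}$, layer $l$ is described by

$$x'_j\ge0,\qquad x'_j-z_j\ge0,\qquad \pm\, x'_j(x'_j-z_j)\ge0.$$

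For $l=0$ we add $R^2-|x-x^{\rm nom}|^2\ge0$ in the $\ell_2$ case, and $\epsilon^2-(x_i-x_i^{\rm nom})^2\ge0$ for all $i$ in the $\ell_\infty$ case.

The variables of the SDP are linear functionals $\tilde E_l$ on polynomials of degree at most $k$ in $(x,x')$, subject to three conditions:

1. $\tilde E_l1=1$.
2. $\tilde E_l[sg]\ge0$ whenever $s$ is a sum of squares (SOS), $g$ is $1$ or a constraint of layer $l$, and $\deg(sg)\le k$.
3. Consecutive functionals agree on polynomials in their shared variables.

Let $s_k^*$ be the infimum of $\tilde E_{L-1}[c^\top x']$. Measures define such functionals, so $s_k^*\le p_k^*\le p^*$.

## 4 Convex Relaxation from the Dual View

Fix $\lambda_0=0$ and $\lambda_L(x)=c^\top x$. For polynomials $\lambda_1,\dots,\lambda_{L-1}$ of degree at most $k$, define

$$g(\lambda)=\sum_{l\in[L]}\min_{x\in\mathcal D_l}\big[\lambda_{l+1}(F_l(x))-\lambda_l(x)\big],\qquad d_k^*=\sup_\lambda g(\lambda).$$

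**Proposition 4.1** ($p_k^*=d_k^*$). *For every $k\ge1$, the values $p_k^*$ and $d_k^*$ are equal.*

This is a standard minimax argument, given in Appendix A. It uses only continuity of the maps and compactness of the domains. Cutting the network at its pre-activations, with box domains and $k=1$, recovers the identity of Salman et al. for continuous non-interactive layers and compact input sets.

Thus primal and dual verifiers share one barrier at each degree. Our new results concern its distance from $p^*$.

## 5 Optimal Degree-$k$ Verification

**Theorem 5.1** ($p^*-p_k^*=\tilde O(KRn^4/k)$). *There is an absolute constant $C$ such that, for every network with Lipschitz layers, every choice of domains and every $k\ge2$,*

$$p^*-p_k^*\le C\,KR\,\frac{n^4\log^5k}{k}.$$

*For ReLU networks on $\ell_2$ or $\ell_\infty$ balls, the same bound holds for $p^*-s_k^*$.*

**Theorem 5.2** ($p^*-p_k^*=\Omega(KR\min\{1,n/k\})$). *For all $n,k\ge1$ there is a ReLU network on $[-1,1]^n$ such that, with the exact box domains,*

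$$p^*-p_k^*\ge\frac{KR}{3200}\min\{1,n/k\}.$$

Together these theorems give (2). Solving for $k$ gives the following.

**Corollary 5.3.** *Let $0<\gamma<1/3200$. The least degree that guarantees a gap of at most $\gamma KR$, for all ReLU networks on $\ell_\infty$ balls in $\mathbb R^n$, is $\Omega(n/\gamma)$ and $O\big((n^4/\gamma)\log^5(n/\gamma)\big)$. This holds for the SDP and for $(\mathcal C_k)$ with exact box domains.*

A single small network also defeats every degree, even if the convex hull of every reachable set is known.

**Proposition 5.4.** *There is a ReLU network on $[-1,1]^2$ with nine hidden neurons such that $p^*-p_k^*\ge1/(24k)$ for all $k\ge1$ and all convex domains.*

**Why the error does not accumulate.** Normalize the layers to be nonexpansive, and follow $N=(k+1)^n$ true trajectories through the network. We construct a polynomial that is near $0$ close to these trajectories and near $1$ far from them. It is almost monotone in the $N$ distances, and a layer can only decrease those distances. Its failure of monotonicity is therefore charged to a telescoping potential.

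The degree depends on $N$ only through $\log N$, and not on the width. The polynomial must be changed when the trajectories move relative to each other. Their mutual distances are monotone too, so at most $N^3$ changes are needed at any depth. Each change costs $O(N^{-10})$.

Appendix B proves Theorem 5.1, and Appendix C proves the lower bounds.

## 6 Conclusions and Discussions

For fixed input dimension, the worst-case degree-$k$ barrier has order $1/k$ up to logarithms, uniformly over all depths and widths. The plain sparse SDP achieves this rate. Exact layer solvers and exact neuron bounds can improve the worst case by at most logarithmic factors.

We have not determined the exponent of $n$, which lies between $1$ and $4$. The networks in Theorem 5.2 can have depth exponential in $n$. The upper bound is relative to $K$, which can be much larger than the true Lipschitz constant. It describes the strength of the relaxations, and we claim no speedup over searching a grid of inputs.

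## Appendix A. Strong duality: $p_k^*=d_k^*$

*Proof of Proposition 4.1.* Consider the Lagrangian $\sum_l\int(\lambda_{l+1}\circ F_l-\lambda_l)\,d\mu_l$. It depends on each $\mu_l$ through the integrals of finitely many continuous functions, and these range over a compact convex set. It is affine in those integrals and affine in the coefficients of $\lambda$.

Its minimum over $\mu$ is $g(\lambda)$. Its supremum over $\lambda$ is the objective of $(\mathcal C_k)$ when $\mu$ is feasible, and $+\infty$ otherwise. The minimax theorem with one compact factor gives the result. ∎

## Appendix B. The upper bound

### B.1 Reduction to nonexpansive chains

A *chain of degree $k$* consists of 1-Lipschitz maps $A_l:\mathcal H_l\to\mathcal H_{l+1}$ between Euclidean spaces, for $l\in[J]$, together with linear functionals $\tilde E_l$ on polynomials of degree at most $k$ in $(x,x')\in\mathcal H_l\times\mathcal H_{l+1}$. We require $A_l(0)=0$, $\mathcal H_0=\mathbb R^n$, $\mathcal H_J=\mathbb R$ and $\tilde E_l1=1$. Consecutive functionals must have the same marginal, and we denote the marginal on $\mathcal H_l$ by $E_l$.

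Finally, for all $y\in\mathcal H_l$ and all SOS $s$ of admissible degree, we require

$$\tilde E_l\,s\ge0,\qquad\tilde E_l\big[s\,(|x-y|^2-|x'-A_l(y)|^2)\big]\ge0,\qquad E_0\big[s\,(1-|x|^2)\big]\ge0.\tag{3}$$

**Theorem B.1.** *Every chain of degree $k\ge2$ satisfies*

$$E_J\,x\ \ge\ \min_{|y|\le1}A_{J-1}\circ\dots\circ A_0(y)-Cn^4\log^5k/k.$$

*Proof of Theorem 5.1 from Theorem B.1.* Center $x^{(l)}$ at its value on $x^{\rm nom}$, and divide it by $RK_0\cdots K_{l-1}$. The layers become 1-Lipschitz and fix $0$.

Given a feasible point of either relaxation, add two steps.

- At the start, add the nearest-point projection $\Pi$ onto $\mathcal S_{in}$. Its functional is the input marginal, with $x'=x$ substituted.
- At the end, add the map $x\mapsto c^\top x/|c|$. Its functional is the last marginal, with $x'=c^\top x/|c|$ substituted.

For measures, the inequalities behind (3) hold pointwise. For the SDP, the first and third conditions follow directly from the constraints, and we check the second.

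For a ReLU layer in the original coordinates, put $\bar z=\mathbf Wy+b$ and $y'=\bar z_+$. The usual slope-restriction certificate (cf. Fazlyab et al., 2019) is

$$|z-\bar z|^2-|x'-y'|^2=|z-\bar z-x'+y'|^2+2\sum_j\big[x'_j(z_j-x'_j)+(y'_j-\bar z_j)x'_j+y'_j(x'_j-z_j)\big].$$

The sum is a nonnegative combination of constraints. Moreover, $\|\mathbf W\|_2^2|x-y|^2-|z-\bar z|^2$ is SOS. This proves the condition for ReLU layers. For the final step, the relevant polynomial is a positive semidefinite quadratic form in $x-y$.

For the initial step, $|x-y|^2-|x-\Pi y|^2$ is affine in $x$ and nonnegative on $\mathcal S_{in}$. Every such function is an SOS quadratic plus a nonnegative combination of the input constraints. This follows from

$$2a(a-v^\top x)=|x-av|^2+(a^2-|x|^2)\qquad(|v|=1),$$

applied coordinatewise in the $\ell_\infty$ case.

We thus have a chain. Its composite map takes only true normalized output values, so undoing the normalization proves the theorem. ∎

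### B.2 Conventions and parameters

Write $p\preceq p'$ if $p'-p$ is SOS. For matrices, $\le$ denotes the semidefinite order. We use the following standard facts.

**(S1)** SOS polynomials are closed under sums, products, substitution and integration at bounded degree. In particular, $0\preceq p\preceq p'$ implies $p^j\preceq p'^j$.

**(S2)** Nonnegative univariate polynomials and nonnegative binary forms are SOS. If $h\ge0$ on $[0,\infty)$ and $t\succeq0$, then $h(t)\succeq0$.

**(S3)** If $h\ge0$ on $[0,4]$, $|y|\le1$ and $s$ is SOS, then $E_0[h(|x-y|^2)s]\ge0$. The same holds for $h(|x|^2)$ when $h\ge0$ on $[0,1]$.

Fact (S3) follows from (3), the Markov–Lukács representation on an interval, and the identity $4-|x-y|^2=2(1-|x|^2)+2(1-|y|^2)+|x+y|^2$.

For a large absolute constant $C_0$, set

$$N=(k+1)^n,\quad r=\lceil100\log N\rceil,\quad\eta=N^{-10},\quad q=10^8r^3,\quad\rho=\frac{C_0r^4\log k}{k},\quad\delta=k^{-9r}.$$

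We prove Theorem B.1 with error $3\rho=O(n^4\log^5k/k)$. Taking $y=0$ in (3) gives $E_Jx^2\le1$, so the error is always at most $2$. We may therefore assume $\rho\le1$. Then $N>k\ge k\rho\ge r^4\ge10^8$.

Sachdeva and Vishnoi (2014, Theorem 4.1) show that, for $b>0$ and $0<\varepsilon\le1$, the function $e^{-t}$ can be approximated within $\varepsilon$ on $[0,b]$ by a polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\varepsilon)\}\log(1/\varepsilon)}\big)$.

Take such a polynomial $p_0$ within $k^{-10r}$ of $e^{-t/(2\rho^2)}$ on $[0,64]$, and put $\psi(t)=1-\rho^{-2}\int_0^tp_0^2$. Then $-\psi'$ is a square, $\deg\psi=O(r\log k/\rho)$, and

$$|\psi(t)-e^{-t/\rho^2}|\le\delta,\qquad-\delta\le\psi(t)\le1\qquad(0\le t\le64).$$

Define

$$m=10(\deg\psi+r),\quad M=m(4q+1),\quad\Theta=1+|x|^{2m},\quad\Omega=1+|x|^{2M}.$$

Since $M=O(k/C_0)$, we can fix $C_0$ so that $M\le k/10$. Every polynomial to which we apply a functional below has degree at most $4M$.

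### B.3 The distance features lie in an ellipsoid

**Lemma B.2.** *Let $t$ be a polynomial with $0\preceq t\preceq2+2|x|^2$. If $\deg h\le m$ and $|h|\le a$ on $[0,16]$, then $h(t)\preceq2a\Theta$.*

*Proof.* Chebyshev's growth inequality gives $|h(\tau)|\le aT_m(\tau/8-1)\le a(\tau/4)^m$ for $\tau\ge16$. By (S1) and (S2),

$$h(t)\preceq a+a(t/4)^m\preceq a+a\big((1+|x|^2)/2\big)^m\preceq2a\Theta.\qquad∎$$

**Lemma B.3.** *Let $y_1,\dots,y_N$ lie in the unit ball of any Euclidean space. Put*

$$G_{ij}=e^{-|y_i-y_j|^2/\rho^2},\qquad u_i(x)=\psi(|x-y_i|^2),\qquad B=u^\top(G+I)^{-1}u.$$

*Then $(B/50)^{2q}\preceq\Omega$.*

*Proof.* We may assume the dimension is at least two, by adding a coordinate and later setting it to zero.

*Step 1: expansion around one point.* Fix $i$ and put $\xi=(x-y_i)/\rho$. Define

$$\phi(x)=\big(\sqrt{2^a/a!}\;\xi^{\otimes a}\big)_{a\ge0},\qquad g_j(x)=e^{-|x-y_j|^2/\rho^2},\qquad\kappa=g_i\phi.$$

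Then $\langle\kappa(x),\kappa(y)\rangle=e^{-|x-y|^2/\rho^2}$. Let $\phi_{\le r}$ retain the components with $a\le r$, and let $\phi_{>r}=\phi-\phi_{\le r}$. Define the polynomials

$$\pi_j=\langle\phi_{\le r}(x),\kappa(y_j)\rangle,\qquad e_j=u_iu_j-u_i^2\pi_j.$$

The vectors $\kappa(y_j)$ have Gram matrix $G$. Hence $|\phi_{\le r}|^2-\pi^\top(G+I)^{-1}\pi$ is a positive semidefinite quadratic form in $\phi_{\le r}$. Since $u_iu=u_i^2\pi+e$, we obtain

$$u_i^2B\preceq2u_i^4|\phi_{\le r}|^2+2\sum_je_j^2.\tag{4}$$

*Step 2: pointwise estimates.* Suppose $|x-y_i|^2\le32$. Then $|x-y_j|^2\le64$ for all $j$. Also $|\phi_{\le r}|^2\le e^{64}k^{2r}\le k^{4r}$, so $|\pi_j|\le k^{2r}$. Since $g_i|\phi|=1$,

$$u_i^2|\phi_{\le r}|^2\le(1+\delta k^{2r})^2\le2.$$

Moreover, $|\phi_{>r}|^2\le2^{-r}e^{4|\xi|^2}$, and so

$$|g_ig_j-g_i^2\pi_j|=g_i^2\,|\langle\phi_{>r},\kappa(y_j)\rangle|\le2^{-r/2}.$$

It follows that $|e_j|\le2^{-r/2}+4\delta k^{2r}\le2\cdot2^{-r/2}$.

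*Step 3: SOS estimates.* Lemma B.2 with $t=|x-y_i|^2$ gives $u_i^2|\phi_{\le r}|^2\preceq4\Theta$.

Choose a unit vector $v$ whose span contains $y_j-y_i$. Put $\alpha=v^\top(x-y_i)$ and $\tau=|x-y_i|^2-\alpha^2$. Then $e_j$ is a polynomial in $(\alpha,\tau)$ of degree at most $m/2$ in each variable. Step 2 bounds it on $[-4,4]\times[0,16]$.

Expand $e_j=\sum c_{ab}T_a(\alpha/4)T_b(\tau/8-1)$ in Chebyshev polynomials. Parseval's identity gives $\sum c_{ab}^2\le16\cdot2^{-r}$. The Cauchy–Schwarz inequality holds in the order $\preceq$, and Lemma B.2 applies to both $t=\alpha^2$ and $t=\tau$. Therefore

$$e_j^2\preceq16\cdot2^{-r}\sum_aT_a(\alpha/4)^2\sum_bT_b(\tau/8-1)^2\preceq64m^22^{-r}\Theta^2\preceq\frac{\Theta^2}{2N^2}.$$

Now (4) gives $u_i^2B\preceq8\Theta u_i^2+\Theta^2/N$.

*Step 4: summing over $i$.* Let $U=\sum_iu_i^2$. Then $UB\preceq8\Theta U+\Theta^2$ and $B\preceq U$, so

$$(1+U)B\preceq9\Theta^2(1+U).$$

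Iterate this inequality $2q$ times. Lemma B.2 gives $1+U\preceq3N\Theta$, and hence

$$B^{2q}\preceq(1+U)B^{2q}\preceq3N\,9^{2q}\Theta^{4q+1}\preceq3N\,36^{2q}\,\Omega\preceq50^{2q}\,\Omega.\qquad∎$$

### B.4 An almost monotone test polynomial

We first show that truncating a Gaussian convolution almost preserves SOS positivity. Squared kernels are a standard tool for such purposes; see Fang and Fawzi (2021). Write $[h]_p$ for the Taylor polynomial of $h$ of degree $p$ at $0$.

**Lemma B.4.** *Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $H\ge0$ satisfy $\mathbb EH(Z)^2\le a^2$, where $a>0$. Put $h(u)=\mathbb EH(u+Z)$ and $b=u^\top\Sigma^{-1}u$. For $p\in\{q-1,q\}$,*

$$[h]_p\succeq-ae^{-q}\big(1+(e^7b/q)^{2q}\big).$$

*Proof.* After a linear change of variables, $\Sigma=I$. Then $h(u)=\mathbb E[H(Z)e^{Z^\top u-b/2}]$.

Let $S_j$ be the homogeneous part of degree $j$ in $u$ of $e^{Z^\top u/2-b/4}$. Put $\Delta=\sum S_iS_j$, summed over $i,j\le q$ with $i+j>p$. Then

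$$[h]_p+\mathbb E[H\Delta]=\mathbb E\Big[H\Big(\sum_{j\le q}S_j\Big)^2\Big]\succeq0.$$

For $u\ne0$, the variable $\zeta=Z^\top u/\sqrt b$ is standard normal. Cauchy's estimate along the complex line through $u$, at radius $\sqrt{q/b}$, gives

$$|S_j|\le(b/q)^{j/2}e^{\sqrt q|\zeta|/2+q/4}.$$

Since $\mathbb Ee^{2\sqrt q|\zeta|}\le2e^{2q}$ and $2(q+1)^4\le e^{2q}$,

$$\mathbb E\Delta^2\le e^{5q}\max_{q\le j\le2q}(b/q)^j\le e^{-2q}\big(1+(e^7b/q)^{2q}\big).$$

By rotation invariance, $\mathbb E\Delta^2$ is a polynomial in $b$. By (S2), the inequality between the two outer terms holds in the order $\preceq$. The lemma now follows from

$$\mathbb E[H\Delta]\preceq\frac{e^{-q}}{2a}\,\mathbb EH^2+\frac{ae^q}{2}\,\mathbb E\Delta^2.\qquad∎$$

Call an $N\times N$ matrix $\Gamma$ *admissible* if it is positive definite and its diagonal entries are at most $6$. For $u\in\mathbb R^N$, put

$$\mathcal E_\Gamma(u)=\eta\big(1+(u^\top\Gamma^{-1}u/100)^{2q}\big).$$

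**Lemma B.5.** *To each admissible $\Gamma$ one can assign a polynomial $P_\Gamma(u)$ of degree at most $q$ such that:*

1. *$P_\Gamma\succeq-\mathcal E_\Gamma$, and $-\partial_jP_\Gamma\succeq-\mathcal E_\Gamma$ for every $j$.*
2. *$P_\Gamma\preceq(8(1-u_j))^{2r}+\mathcal E_\Gamma$ for every $j$.*
3. *$P_\Gamma\succeq1-\sum_j(8u_j)^{2r}-\mathcal E_\Gamma$.*
4. *If $\Gamma'\le\Gamma$ is also admissible, then $\pm(P_\Gamma-P_{\Gamma'})\preceq\mathcal E_{\Gamma'}$.*

*Proof.* We use the classical device of undoing Gaussian smoothing with imaginary Gaussian noise; see Stefanski (1989).

On the tube $\|\operatorname{Im}w\|_\infty\le1/(2r)$ in $\mathbb C^N$, let

$$\Phi(w)=\Big(1+\sum_je^{r(w_j-1/2)}\Big)^{-1}.$$

Each exponential has argument in $[-1/2,1/2]$, and so does the denominator. Hence $-\partial_j\Phi$ has argument at most $3/2<\pi/2$ in absolute value. This gives

$$|\Phi|\le1,\qquad\operatorname{Re}\Phi\ge0,\qquad0\le-\operatorname{Re}\partial_j\Phi\le2r,$$

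$$|\Phi|\le2e^{-r(\operatorname{Re}w_j-1/2)},\qquad|1-\Phi|\le\sum_je^{r(\operatorname{Re}w_j-1/2)}.$$

Let $Z\sim\mathcal N(0,\Gamma/(800r^3))$. Each coordinate has variance at most $1/(128r^3)$, so

$$\Pr\big[\|Z\|_\infty>1/(8r)\big]\le2Ne^{-r},\qquad\mathbb E(8Z_j)^{2r}\le r^{-2r},\qquad\mathbb E(8Z_j)^{4r}\le1.\tag{5}$$

For real $w$, define

$$H_\Gamma(w)=\mathbb E\big[\operatorname{Re}\Phi(w+\mathrm iZ)\,;\ \|Z\|_\infty\le1/(2r)\big],\qquad P_\Gamma=\big[\mathbb EH_\Gamma(u+Z)\big]_q.$$

Since $800e^7r^3/q\le1/100$, the error in Lemma B.4 is $\preceq\mathcal E_\Gamma/2$ when $a=e^{5r}$. By (5), this value of $a$ is valid in every application below.

*Item 1.* Apply Lemma B.4 to $H_\Gamma$ with $p=q$, and to $-\partial_jH_\Gamma$ with $p=q-1$.

*Items 2 and 3.* Distinguishing whether $w_j\ge3/4$ gives

$$H_\Gamma(w)\le2e^{-r/4}+(4(1-w_j))^{2r}.$$

Distinguishing whether $\max_jw_j\le1/4$ gives

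$$H_\Gamma(w)\ge1-2Ne^{-r}-Ne^{-r/4}-\sum_j(4w_j)^{2r}.$$

Apply Lemma B.4 to the two nonnegative differences. The polynomial terms have degree $2r\le q$, so truncation leaves their convolutions unchanged. By (5) and (S2),

$$\mathbb E(4(t\pm Z_j))^{2r}\preceq(8t)^{2r}+r^{-2r}.$$

In each case the remaining constants sum to at most $\eta/2$.

*Item 4.* Take independent centered Gaussian vectors $Z',X,Y$. Let $Z'$ have covariance $\Gamma'/(800r^3)$, and let $X$ and $Y$ have covariance $(\Gamma-\Gamma')/(800r^3)$. Put

$$\bar H(w)=\mathbb EH_\Gamma(w+X)=\mathbb E\big[\operatorname{Re}\Phi(w+\mathrm iZ'+X+\mathrm iY)\,;\ \|Z'+Y\|_\infty\le1/(2r)\big].$$

Consider the event that $\|Z'\|_\infty\le1/(4r)$ and $\|X+\mathrm iY\|_\infty\le1/(4r)$. By (5), its probability is at least $1-6Ne^{-r}$. Both this event and the law of $X+\mathrm iY$ are invariant under multiplication of $X+\mathrm iY$ by $e^{\mathrm i\theta}$.

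On this event, the mean value property of holomorphic functions lets us delete $X+\mathrm iY$ without changing the expectation. Hence $|\bar H-H_{\Gamma'}|\le12Ne^{-r}$.

Finally, $\mathbb EH_\Gamma(u+Z)=\mathbb E\bar H(u+Z')$. Apply Lemma B.4, with noise $Z'$, to the functions $12Ne^{-r}\pm(\bar H-H_{\Gamma'})$. ∎

### B.5 Proof of Theorem B.1

**Reference trajectories.** By Carathéodory's theorem, the uniform probability measure on the unit ball of $\mathbb R^n$ has a quadrature that is exact to degree $k$, has nonnegative weights, and uses at most $\binom{n+k}{n}\le N$ nodes in the ball. Pad it with zero weights to obtain nodes $y_1^0,\dots,y_N^0$ and weights $\omega_1,\dots,\omega_N$.

Put $y_j^{l+1}=A_l(y_j^l)$. All these points lie in unit balls. Let $G_l$ and $u^l$ be the corresponding objects of Lemma B.3.

The entries of $G_l$ lie in $(0,1]$ and are nondecreasing in $l$. Round them down to multiples of $1/N$, add $2I$, and call the result $\Gamma_l$. The rounding error has operator norm at most $1$. Consequently:

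- $\Gamma_l\ge G_l+I$, and the diagonal entries of $\Gamma_l$ equal $3$.
- $\Gamma_{l+1}\ne\Gamma_l$ for at most $N^3$ values of $l$.

Lemma B.3 gives $\mathcal E_{\Gamma_l}(u^l)\preceq2\eta\Omega$. Define

$$a_l=E_lP_{\Gamma_l}(u^l),\qquad\hat P_l=P_{\Gamma_l}(u^l)+2\eta\Omega\succeq0.$$

In step $l$, write $u=u^l(x)$, $u'=u^{l+1}(x')$ and $\Omega'=\Omega(x')$. The difference $\Omega-\Omega'$ is $|x|^2-|x'|^2$ times an SOS. Since $-\psi'$ is a square, $u'_j-u_j$ is $|x-y_j^l|^2-|x'-y_j^{l+1}|^2$ times an SOS. So (3) gives, for SOS $s$,

$$\tilde E_l[(\Omega-\Omega')s]\ge0,\qquad\tilde E_l[(u'_j-u_j)s]\ge0.\tag{6}$$

In particular, $E_l\Omega\le E_0\Omega\le2$ for every $l$.

**The input.** Lemma B.5(2) gives $\hat P_0\preceq(8(1-u_j))^{2r}+4\eta\Omega$. On $[-\delta,1]$ we have $0\le8t^{16}(1-t)\le1/2$. Multiplying the bound on $\hat P_0$ by $u_j^{32r}$ and using (S3) yields

$$E_0[u_j^{32r}\hat P_0]\le4^{-r}+8\eta\le9\eta.$$

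The sum $\sum_j\omega_ju_j^{32r}$ equals the average of $\psi(|x-y|^2)^{32r}$ over $y$ in the unit ball. It is therefore a polynomial in $|x|^2$.

For $|x|\le1$, consider the ball of radius $1/k$ around $(1-1/k)x$. It lies in the unit ball and has relative volume at least $1/N$. For $y$ in it,

$$\psi(|x-y|^2)\ge1-4/(k\rho)^2-\delta\ge1-1/(64r).$$

So the polynomial is at least $1/(2N)$ when $|x|^2\in[0,1]$. By (S3),

$$a_0\le E_0\hat P_0\le2N\sum_j\omega_jE_0[u_j^{32r}\hat P_0]\le18N\eta.\tag{7}$$

**One layer.** Take $\Gamma=\Gamma_l$ if $\Gamma_l=\Gamma_{l+1}$, and $\Gamma=\Gamma_l+\Gamma_{l+1}$ otherwise. In both cases $\Gamma$ is admissible and dominates $\Gamma_l$ and $\Gamma_{l+1}$.

Let $u_\theta=(1-\theta)u+\theta u'$ for $\theta\in[0,1]$. Let $B$ and $B'$ be the polynomials of Lemma B.3 at the two layers. Then $u_\theta^\top\Gamma^{-1}u_\theta\preceq B+B'$. By (S2) and Lemma B.3,

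$$\big((B+B')/100\big)^{2q}\preceq(B/50)^{2q}+(B'/50)^{2q}\preceq\Omega+\Omega'.$$

By Lemma B.5(1), the polynomial $-\partial_jP_\Gamma(u_\theta)+2\eta(\Omega+\Omega')$ is therefore SOS. Multiply it by $u'_j-u_j$, integrate over $\theta$, sum over $j$, and apply (6). With $V=\sum_j(1-u_j)$ and $V'=\sum_j(1-u'_j)$, this gives

$$\tilde E_l[P_\Gamma(u')-P_\Gamma(u)]\le2\eta\,\tilde E_l[(V-V')(\Omega+\Omega')].$$

Both $V$ and $V'$ are SOS by (S2), and

$$(V-V')(\Omega+\Omega')=2(V\Omega-V'\Omega')-(V+V')(\Omega-\Omega').$$

Using (6) again,

$$\tilde E_l[P_\Gamma(u')-P_\Gamma(u)]\le4\eta\big(E_l[V\Omega]-E_{l+1}[V'\Omega']\big).\tag{8}$$

If $\Gamma_l=\Gamma_{l+1}$, the left side equals $a_{l+1}-a_l$. Otherwise, Lemma B.5(4) applied at both ends shows that it differs from $a_{l+1}-a_l$ by at most $8\eta$.

**All layers.** The right side of (8) telescopes. The last term is nonnegative, and (S3) gives $E_0[V\Omega]\le4N$. Together with (7), this yields

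$$E_J\hat P_J\le(18N+16N+8N^3+4)\eta\le N^{-6}.\tag{9}$$

**The output.** Let $y_*=\min_jy_j^J\in[-1,1]$. We claim that, for every real $x$,

$$y_*-x\le2\rho+6\hat P_J(x)+\eta\Omega(x).\tag{10}$$

All terms on the right are nonnegative, so the claim is clear for $x\ge y_*-2\rho$. For $|x|\ge2$ it follows from $\eta|x|^{2M}\ge2|x|$.

In the remaining case, $4\rho^2\le|x-y_j^J|^2\le9$ for all $j$. Hence $|u_j|\le e^{-4}+\delta\le1/16$. Lemma B.5(3) gives $\hat P_J(x)\ge1-N4^{-r}\ge1/2$, while $y_*-x\le3$. This proves (10).

Since (10) is univariate, it holds in the order $\preceq$. Applying $E_J$ and using (9),

$$y_*-E_Jx\le2\rho+6N^{-6}+2\eta\le3\rho.$$

As $y_*$ is a value of $A_{J-1}\circ\dots\circ A_0$ on the unit ball, the theorem follows. ∎

## Appendix C. The lower bounds

### C.1 Proof of Theorem 5.2

Call a map a *block* if, on the bounded set of inputs considered, it is a composition of ReLU layers and affine maps of spectral norm at most $1$.

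The identity is a block: add large biases, apply ReLU, and subtract the biases. Projection onto a half-space is also a block: rotate its normal to the first axis, and treat the other coordinates as for the identity. Blocks can be composed and placed in parallel. Scaling the biases shows that $a\,h(\cdot/a)$ is a block whenever $h$ is a block and $a>0$.

**Folding.** The map $t\mapsto\kappa|t|$ is a block for every $\kappa\in(0,1)$. To see this, embed $t$ as $(t,0)$. Use $j$ half-plane projections to turn the negative half-axis onto the upward vertical half-axis in equal angular steps, leaving the positive half-axis fixed. Then do the same to the positive half-axis, leaving the vertical one fixed. The second coordinate is now $\cos^j(\pi/(2j))\,|t|$, and this factor tends to $1$ as $j\to\infty$.

Let $Q=2^p$, with $p\ge0$, be the least power of two with $Q\ge100k/n$. Then $Q\le\max\{1,200k/n\}$. Let $\operatorname{saw}$ be the composition of the maps $t\mapsto|t|-2^{-i}$, applied in the order $i=1,\dots,p$.

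The map $\operatorname{saw}/2$ is a block. This is immediate for $p=0$, and otherwise follows by taking $\kappa^p=1/2$. At the points $t_j=1-2j/Q$, for $0\le j\le Q$, we have $\operatorname{saw}(t_j)=(-1)^j/Q$.

Let $\alpha_{+1}$ put mass $2^{1-Q}\binom Qj$ on $t_j$ for even $j$, and let $\alpha_{-1}$ do the same for odd $j$. These probability measures agree on polynomials of degree less than $Q$, because the $Q$-th finite difference of such a polynomial vanishes.

**Two measures with equal moments.** Take a maximal set $\mathcal A\subset\{\pm1\}^n$ with pairwise inner products at most $n/2$. By maximality and Hoeffding's inequality, $|\mathcal A|\ge e^{n/8}$.

The number of multilinear monomials of degree at most $n/100$ is at most $(100e)^{n/100}<e^{n/8}$. So some nonzero signed measure on $\mathcal A$ annihilates all of them. Its normalized positive and negative parts are probability measures $\pi_\pm$ that agree on these monomials and have disjoint supports $\mathcal A_\pm$.

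We combine the two constructions as in the composition of dual witnesses (cf. Sherstov, 2013). To sample from $\mu_\pm$, draw $w\sim\pi_\pm$ and then draw $x_i\sim\alpha_{w_i}$ independently.

Given $w$, the expectation of a monomial of degree at most $k$ depends only on the coordinates whose exponent is at least $Q$. There are at most $k/Q\le n/100$ such coordinates. Hence $\mu_+$ and $\mu_-$ have the same moments up to degree $k$.

**A block that separates them.** Project successively onto the half-spaces $\{y:w^\top y\le n/2\}$, for $w\in\mathcal A_-$. This fixes every point of $\mathcal A_+$ and sends each $w\in\mathcal A_-$ to $w/2$. Follow it with the block $y\mapsto\|y\|_1/(2\sqrt n)$, and call the result $h_0$.

With $\operatorname{saw}$ applied coordinatewise, $h(x)=h_0(Q\operatorname{saw}(x))/(2Q)$ is a block. It equals $\sqrt n/(4Q)$ on the support of $\mu_+$ and $\sqrt n/(8Q)$ on the support of $\mu_-$.

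**The network.** The first half duplicates the input and produces a hidden layer equal to $(x,s)=(x,h(x))$, up to translation. The second half processes $x$ and $s$ in parallel and outputs $h(x)-s$. The network computes $0$. Only the duplication and the final subtraction have norm above $1$, so $K\le2$. Also $R=\sqrt n$.

Push $\mu_+$ through the first half. At the middle layer, replace $\mu_+\otimes\delta_{\sqrt n/(4Q)}$ by $\mu_-\otimes\delta_{\sqrt n/(4Q)}$, which has the same moments up to degree $k$. Push this measure through the second half.

From the middle layer on, each neuron is a function of $x$ alone or of $s$ alone, so it stays within its true range. We have thus built a feasible point of $(\mathcal C_k)$ with exact box domains, and its output is $-\sqrt n/(8Q)$. Therefore

$$\frac{p^*-p_k^*}{KR}\ge\frac1{16Q}\ge\frac{\min\{1,n/k\}}{3200}.\qquad∎$$

### C.2 Proof of Proposition 5.4

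Let $\operatorname{soft}(t)=(t-1)_+-(-t-1)_+$. Two layers, of four and two neurons, compute

$$a+1=\big(\operatorname{soft}(2x_1+x_2)+1\big)_+,\qquad b+1=\big(\operatorname{soft}(2x_1-x_2)+1\big)_+.$$

A third layer of three neurons gives the output $\varphi(a,b)=(a+b)_+-a_+-b_+$.

Let $\mathcal R$ be the set of reachable pairs $(a,b)$. The two arguments of $\operatorname{soft}$ differ by at most $2$, so $ab\ge0$ on $\mathcal R$. Hence $\varphi=0$ on $\mathcal R$, and $p^*=0$.

The input $\big((2+a+b)/4,\,(a-b)/2\big)$ reaches any $(a,b)\in[0,1]^2$. By symmetry, $[-1,0]^2\subset\mathcal R$ as well.

Take any multipliers of degree at most $k$. Put $\gamma=-g(\lambda)$ and $\ell=\lambda_2-\min_{\mathcal R}\lambda_2$. Evaluating along true trajectories shows that the first two terms of $g(\lambda)$ sum to at most $\min_{\mathcal R}\lambda_2$. Therefore

$$\ell\ge0\ \text{ on }\mathcal R,\qquad\ell\le\varphi+\gamma\ \text{ on }\mathcal D_2\supset\operatorname{conv}\mathcal R.$$

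Let $\tau=1/(8k)$ and $v(t)=\ell(t+\tau,t-\tau)$. For $\tau\le|t|\le1/2$, the point $(t+\tau,t-\tau)$ lies in $\mathcal R$, so $0\le v(t)\le\gamma$. Convexity gives $(\tau,-\tau)\in\mathcal D_2$, so $v(0)\le\gamma-\tau$.

Let $\nu=\max_{|t|\le1/2}|v(t)|$. Bernstein's inequality gives

$$|v'(t)|\le\frac{k\nu}{\sqrt{1/4-t^2}}\le4k\nu\qquad(|t|\le\tau).$$

Thus $\nu\le\gamma+\nu/2$, that is, $\nu\le2\gamma$. It follows that $\tau\le\gamma-v(0)\le3\gamma$.

Hence $d_k^*\le-1/(24k)$, and Proposition 4.1 completes the proof. ∎
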